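# EXACT LINEAR PROGRAMMING WITH A RANDOM LAST BIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point method must compute some number $q$ of binary digits before it can be rounded to an exact optimum. For integer data of fixed word length, the worst-case prescription for $q$ has order $n\log n$. We take any program $Ax\ge b$, $c^Tx=\min$, with $x$ free, together with its dual in standard form. The data are $s$-bit integers, and $n$ is the sum of the dimensions of $A$. If the last bit of every entry of $A$ is replaced by an independent fair bit, we prove that $q=O((s+\log n)^5)$ suffices for the perturbed program, with high probability and in expectation. Nothing is assumed about shape, rank, feasibility or degeneracy. For fixed $s$, Karmarkar's algorithm then gives an exact solution in an expected $O(n^{3.5}\log^5 n)$ arithmetic operations. An example shows that the underlying condition number need not be polynomial in $n$ and $2^s$.

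**Key words.** linear programming, Karmarkar's algorithm, finite termination, smoothed analysis, discrete noise

**AMS(MOS) subject classifications.** 90C05, 90C51, 60B20

## 1. Introduction

This article concerns the number of digits that an interior-point method must compute before it can stop.

Franklin [7] shows that Karmarkar's algorithm [11] gains $q$ digits in $O(nq)$ iterations. For data of fixed word length, he uses Hadamard's inequality to show that $q=O(n\log n)$ yields an exact solution. The cost of a digit has since been lowered; see Gonzaga [9] and Cohen, Lee and Song [4]. That cost is still multiplied by $q$. We will prove that one random bit in each entry of the matrix reduces $q$ to a power of $\log n$.

For continuous random data, logarithmic bounds are known. Anstreicher, Ji, Potra and Ye [1] treat an average case. The closest earlier work is that of Spielman and Teng [14] and Dunagan, Spielman and Teng [5], on Gaussian perturbations of an arbitrary program; see also Bürgisser and Amelunxen [2]. These proofs use probability densities, and data of fixed word length have no density.

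Tao and Vu [15] bounded the condition number of a square matrix under discrete noise; see also Jain, Sah and Sawhney [10]. They record the problem, communicated by Spielman, of proving smoothed complexity bounds for such noise. They point to linear programming, by the simplex method, as a case that their estimate does not settle. We give such a bound for linear programming by interior-point methods.

There are two obstacles. The noise itself selects the optimal basis from exponentially many candidates, and exact degeneracy may be probable. Our main device is a path of projections that recovers the critical constraints, up to a short list of possibilities, *without looking at one of them*. The noise in that constraint is then still available for a probability estimate.

In § 2 we state a rounding lemma and two inequalities, which are proved in the Appendix.

In § 3 we define a condition number that tolerates exact degeneracy, and we state the main theorem.

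In § 4 we construct the path, and in §§ 5 and 6 we use it to prove the theorem.

In § 7 we give a termination algorithm. In § 8 we estimate the complexity and show that a polynomial bound on the condition number is false.

As in all smoothed analysis, it is the perturbed program that is solved. Zero entries of $A$ are perturbed like the others. Unperturbed sign constraints are covered in the standard form, with equations, but not when they are adjoined to $Ax\ge b$.

## 2. Two inequalities

We write $\|\cdot\|$ for the maximum norm, $e$ for a vector of ones, and $\lg$ for the binary logarithm. Fix an integer $\ell\ge10$, and set
$$U=2^\ell,\qquad \delta_k=U^{-3k-3}\quad(k=1,2,\dots).$$
We work in $\mathbb R^D$, where $D\le U/8$. A vector $g$ is *short* if it has integer components and $\|g\|_1\le U$.

A *random row* is a fixed integer vector plus a vector of independent fair bits. We assume that it is short for every outcome. We allow one coordinate to be *frozen*, which means that it receives no bit. The other coordinates are *noisy*.

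A real vector $z$ is *$(k,\rho)$-spread* if there is a set $S$ of $k$ noisy coordinates such that
$$|\omega\cdot z_S|>2\rho\quad\text{for all nonzero }\omega\in\{-1,0,1\}^S .$$
Distinct choices of the bits in $S$ then give values of $a\cdot z$ more than $2\rho$ apart. Hence, for a random row $a$ and any fixed $\beta$,
$$\Pr\{|a\cdot z-\beta|\le\rho\}\le2^{-k}.\tag{1}$$

A vector that is not spread can be rounded. The next lemma combines the dissociated sets of Tao and Vu [16] with the Diophantine rounding of Frank and Tardos [6].

**LEMMA 1.** *Suppose that $\|z\|=1$ and that $z$ is not $(k,\delta_k)$-spread. Then there is an integer vector $p$, of norm $Q=\|p\|$, such that*
$$1\le Q\le U^{3k},\qquad\|Qz-p\|\le U^{-2}.$$
*Put $z'=z-p/(2Q)$, so that $\|z'-z/2\|\le U^{-2}$. For every short vector $g$:*

(i) *if $g\cdot z\ge-\delta_k$, then $g\cdot p\ge0$; in particular, $|g\cdot z|\le\delta_k$ implies $g\cdot p=0$;*

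(ii) *if $g\cdot p>0$, then $g\cdot z'>0$.*

**LEMMA 2.** *Let $a$ be a random row. If $\|u\|=1$ and $u$ is orthogonal to $D-1$ linearly independent short vectors, then*
$$\Pr\{0<|a\cdot u|\le\delta_k\}\le2^{-k}.\tag{2}$$
*If $V$ is a subspace of codimension at least $h+1$, then*
$$\Pr\{\operatorname{dist}_1(a,V)<\tfrac12\}\le2^{-h}.\tag{3}$$

Here $\operatorname{dist}_1$ is distance in the norm $\|\cdot\|_1$. Inequality (3) is a stable form of an observation of Odlyzko [13].

## 3. Linear programming with a fixed word length

We consider the dual programs
$$Ax\ge b,\quad c^Tx=\min;\qquad\qquad A^Ty=c,\quad y\ge0,\quad b^Ty=\max.\tag{4}$$
The matrix $A$ is $m\times d$, with rows $a_1,\dots,a_m$, and $n=m+d$.

Suppose that (4) has optimal solutions. Let $B$ be the set of rows that are tight at every optimal $x$. The theorem of Goldman and Tucker [8] gives an optimal pair with $y+Ax-b>0$, and then $B$ is the support of $y$.

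Define $\chi(A,b,c)$ to be the least $\kappa\ge1$ such that some optimal pair satisfies
$$\|x\|\le\kappa,\qquad\|y\|\le\kappa,\qquad y+Ax-b\ge e/\kappa,\tag{5}$$
and every nonzero singular value of $A_B$ is at least $1/\kappa$. This number is finite even for a degenerate program. We abbreviate $\chi(G,0,0)$ to $\chi(G)$.

Feasibility is governed by the matrices
$$A'=\begin{bmatrix}A\\-c^T\end{bmatrix},\qquad A''=\begin{bmatrix}A&-b\\0&1\end{bmatrix}.$$
A strictly complementary pair for $(A',0,0)$ gives either a feasible $y$ for (4) or a Farkas certificate that none exists. The first case occurs when the last row has a positive multiplier. In the same way, such a pair for $(A'',0,0)$ gives a feasible $x$ or a certificate that none exists.

Let $\chi^*$ be the greatest of $\chi(A')$, $\chi(A'')$ and, when (4) has optimal solutions, $\chi(A,b,c)$.

**THEOREM 1.** *Let $b$ and $c$ be fixed integer vectors. Let $A$ be a fixed integer matrix plus a matrix of independent fair bits. Suppose that all entries of $A,b,c$ are always less than $2^s$ in absolute value. Then, for every integer $\ell\ge s+\lg n+10$,*
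$$\Pr\{\lg\chi^*>C_0\ell^5\}\le2^{-\ell},$$
*where $C_0$ is an absolute constant. Consequently $\mathbb E\lg\chi^*=O((s+\log n)^5)$.*

We will estimate $\chi$ through an error bound of Hoffman's type. The following lemma is also proved in the Appendix.

**LEMMA 3.** *Let $G$ have at most $U$ rows, all short. Let $C=\{u:Gu\ge0\}$ and $0<\varepsilon\le1$. Assume:*

(a) *every $u$ with $Gu\ge-e$ lies within $1/\varepsilon$ of $C$ in the maximum norm;*

(b) *every row $g$ that does not vanish on $C$ satisfies $g\cdot u\ge\varepsilon$ for some $u\in C$ with $\|u\|\le1$.*

*Then $\chi(G)\le U^3/\varepsilon$.*

## 4. A path of projections

In this section and the next, $a_1,\dots,a_m$ are independent random rows in $\mathbb R^d$, possibly with one common frozen coordinate, and $m+d+2\le U/8$. The vector $c$ is fixed and short, and we put $a_0=-c$. The vector $b$ is fixed and *real*, with $\|b\|\le U$. The span, rank and independence of a subset of $\{0,\dots,m\}$ refer to the corresponding vectors $a_i$.

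We use the constants
$$r=10\ell,\qquad E=21r,\qquad R=6r^2,\qquad K=E+\ell(2r+3)+1,$$
$$\delta=\delta_r,\qquad\nu=\delta^3,\qquad\eta=\delta_R/U^2,\qquad\theta=\eta^K,\qquad\varepsilon=\theta^2 .$$
Thus $2^{-r}=U^{-10}$, $2^{-R}=U^{-60r}$, and
$$\lg(1/\varepsilon)\le2\cdot10^5\,\ell^5.\tag{6}$$

**Cells.** Choose a set $S$ of $r$ noisy coordinates. The hyperplanes $\omega\cdot z_S=0$, for nonzero $\omega\in\{-1,0,1\}^S$, cut space into at most $3^{r^2}$ open regions. A *cell* $Z$ is the set of points of one region that satisfy
$$\|z\|\le2,\qquad|\omega\cdot z_S|\ge3\nu\quad\text{for all such }\omega,$$
provided that this set is not empty. A cell is a convex polytope, and all its points are $(r,\nu)$-spread. The cells do not depend on the noise. Their number is at most $d^r3^{r^2}\le U^{20r}$.

**The path.** For $w=(z,v)\in\mathbb R^{d+1}$ define the relaxed slacks
$$\sigma_i(w)=a_i\cdot z+v-b_i\qquad(i=1,\dots,m).$$
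For a cell $Z$ and a set $J\subseteq\{1,\dots,m\}$ of *hidden* rows, put
$$W(Z,J)=\{w\in Z\times[0,4U]:\ \sigma_i(w)\ge0\text{ for all }i\notin J\}.$$
This polytope has Euclidean diameter at most $5U$. Fix a point $z_Z$ in each cell, and let $w^0=(z_Z,4U)$. Then $\sigma_i(w^0)\ge U$ for every $i$.

Put $f=(c,1/\theta)$. Define $w(Z,J,t)$ to be the Euclidean projection of $w^0-tf$ on $W(Z,J)$, and define
$$N(Z,J,t)=\{0\}\cup\{i\notin J:\ \sigma_i(w(Z,J,t))\le\nu\}.$$
*Both are determined by the rows outside $J$.* We use only the parameter values
$$t_j=\theta^{-1}(1+U^{-10r})^{-j}\qquad(j=0,1,\dots,U^{11r}).$$
A *triple* is a choice of $(Z,J,t_j)$ with $|J|\le r$. There are at most $U^{20r}U^rU^{12r}=U^{33r}$ triples.

**LEMMA 4.** *Fix $Z$ and $J$. From $t_j$ to $t_{j+1}$, each $\sigma_i(w(Z,J,t))$ changes by at most $\nu/2$. At the last parameter value all these slacks are positive.*

*Proof.* Let $w,w'$ be the projections for $t>t'>0$. Then
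$$(w^0-tf-w)\cdot(w'-w)\le0,\qquad(w^0-t'f-w')\cdot(w-w')\le0 .$$
Add $t/t'$ times the second inequality to the first. The terms in $f$ cancel, and we obtain
$$\|w-w'\|_2\le(t/t'-1)\,\|w^0-w'\|_2\le5U(t/t'-1).$$
Each $\sigma_i$ has Lipschitz constant at most $2U$, and $10U^{2-10r}\le\nu/2$. This proves the first assertion.

The last parameter is at most $\theta^{-1}2^{-U^r}$, and $\|f\|_2\le2/\theta$. So by (6) the last projection is within $1/4$ of $w^0$, and its slacks are at least $U/2$. ∎

**LEMMA 5.** *With probability at least $1-U^{-10}$, the following three statements hold.*

(A) *For every triple, $N=N(Z,J,t)$ satisfies $|N|\le\operatorname{rank}N+E$.*

(B) *For every triple with $J=\{i\}$ and every $P\subseteq N(Z,J,t)$, the number $\operatorname{dist}_1(a_i,\operatorname{span}P)$ is either zero or greater than $\delta_R$.*

(C) *There do not exist a cell $Z$, an ordered set $J=(i_1,\dots,i_r)$ of hidden rows, an integer $h\ge E$, and a set $P\subseteq\{0,\dots,m\}\setminus J$ such that*
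$$|P|=d-h-r,\qquad|P\,\triangle\,N(Z,J,t_0)|\le5h,$$
$$\operatorname{dist}_1\big(a_{i_\alpha},\operatorname{span}(P\cup\{i_1,\dots,i_{\alpha-1}\})\big)<\tfrac12\qquad(\alpha=1,\dots,r).$$

*Proof.* (A) We delete constraints outside a basis, as in sampling arguments such as Clarkson's [3]. Fix a triple, and let $w$ be its projection. By Carathéodory's theorem, the Lagrange multipliers of the constraints $\sigma_i\ge0$ may be supported on a set $H\subseteq N\setminus\{0\}$ for which the vectors $(a_i,1)$ are independent. Then $|H|\le\operatorname{rank}N+1$. Hiding further rows outside $H$ does not change $w$.

If (A) fails, there is therefore a set $I$ of $E-1$ rows, disjoint from $J$, such that
$$|\sigma_i(w(Z,J\cup I,t))|\le\nu\qquad(i\in I).$$
For fixed $I$, this point does not depend on the rows in $I$, and its $z$-part is $(r,\nu)$-spread. By (1), the event has probability at most $U^{-10(E-1)}$. So (A) fails with probability at most $U^{33r-9(E-1)}\le U^{-r}$.

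(B) Fix a triple with $J=\{i\}$, and condition on the other rows. We may assume the inequality in (A) for this triple. By a fixed rule, adjoin $d-\operatorname{rank}N$ coordinate vectors to the vectors indexed by $N$, so as to span $\mathbb R^d$. The resulting family has at most $\min(U,d+E)$ members, so it contains at most $U^E$ bases. List the vectors of all the dual bases, scaled to norm 1. The list has at most $U^{E+1}$ members. It does not depend on $a_i$, and (2) applies to each member.

Suppose that $0<\operatorname{dist}_1(a_i,\operatorname{span}P)\le\delta_R$. Extend a maximal independent subset of $P$ to a basis from the family. The dual vectors belonging to the added members span $(\operatorname{span}P)^\perp$. So one of them, $u$, satisfies $0<|a_i\cdot u|\le\delta_R$. Over all triples, the probability of this is at most $U^{33r+E+1}2^{-R}\le U^{-r}$.

(C) Fix $Z$, $J$ and $h$, and condition on the rows outside $J$. There are at most $U^{5h}$ choices of $P$. For each choice, reveal the hidden rows in order. Each of the stated spans has codimension at least $h+1$, so (3) gives probability at most $2^{-rh}=U^{-10h}$. There are at most $U^{21r}\le U^h$ choices of $Z$ and $J$. The total probability is at most $\sum_{h\ge E}U^{-4h}\le U^{-r}$. ∎

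## 5. The condition of the tight constraints

Call $x$ *clean* if $\|x\|\le1$ and every slack $a_i\cdot x-b_i$ is either zero or at least $\delta/2$. Let $T(x)$ consist of the index $0$ and the rows tight at $x$. Let $G(x)$ be the matrix with rows $a_i$, $i\in T(x)$.

**THEOREM 2.** *Under the assumptions of § 4, with probability at least $1-U^{-10}$, every clean point $x$ satisfies $\chi(G(x))\le U^3/\varepsilon$.*

*Proof.* Assume (A), (B) and (C); the rest of the argument is deterministic. Fix a clean $x$, and write $T=T(x)$, $G=G(x)$. We verify the assumptions of Lemma 3. There are two cases, depending on the vectors $u$ with
$$\|u\|=1,\qquad Gu\ge-\varepsilon e.\tag{7}$$

**Case 1: no solution of (7) is $(r,\delta)$-spread.** Suppose that $Gu\ge-e$ and $\|u\|>1/\varepsilon$. Apply Lemma 1 to $z=u/\|u\|$, and put $u'=\|u\|z'$. By (i) we have $p\in C$, so $u-u'\in C$. For each row $g$, either $g\cdot p=0$ and $g\cdot u'=g\cdot u$, or else $g\cdot u'>0$ by (ii). Hence $Gu'\ge-e$, while $\|u'\|\le\frac34\|u\|$. We repeat until the norm is at most $1/\varepsilon$. This proves (a).

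Next suppose that $u\in C$ and $g\cdot u>0$ for a row $g$. The same process stays in $C$ and drives the norm to zero, so $g\cdot u$ cannot remain unchanged. At some step, therefore, $g\cdot p\ge1$. The vector $p/Q$ proves (b), because $1/Q\ge U^{-3r}\ge\varepsilon$.

**Case 2: some solution $u$ of (7) is $(r,\delta)$-spread.** We will prove that
$$\|G^Ty\|_1\ge\varepsilon\|y\|_1\quad\text{whenever }y\ge0\text{ has independent support.}\tag{8}$$

Let us first see that (8) is enough. By duality, the distance from any vector $\tilde u$ to $C$ is
$$\max\{-(G^Ty)\cdot\tilde u:\ y\ge0,\ \|G^Ty\|_1\le1\}.$$
By Carathéodory's theorem we may take $y$ with independent support. Then $\|y\|_1\le1/\varepsilon$, and (a) follows.

Now let $a_i$ be a row of $G$ that does not vanish on $C$. Let $\mu$ be its maximum on the part of $C$ in the unit ball. By duality there is $y\ge0$ with $y_i\ge1$ and $\|G^Ty\|_1=\mu$. Choose such a $y$ with minimal support.

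If this support carried a linear relation, we could choose its sign so that its $i$th coefficient is nonnegative and some coefficient is negative. Indeed, a nonnegative relation involving $a_i$ would make $a_i$ vanish on $C$. Adding a multiple of the relation to $y$ would then shrink the support. So the support is independent, and (8) gives $\mu\ge\varepsilon$. This is (b).

To prove (8), suppose that $y\ge0$ has independent support, that $\sum y_i=1$, and that $\|G^Ty\|_1<\varepsilon$.

*Step 1: the choice of a cell.* Let $S$ be the set on which $u$ is spread. For each $\omega$, the values of $\rho$ with $|\omega\cdot(x+\rho u)_S|<3\nu$ fill an interval of length less than $3\delta^2$. Since $3^{r+1}\delta^2<\delta/(2U)$, some point
$$x^1=x+\rho u,\qquad0\le\rho\le\delta/(2U),$$
lies in a cell $Z$. Because $x$ is clean and $u$ satisfies (7), we have $Ax^1\ge b-\varepsilon e$ and $c\cdot x^1\le c\cdot x+\varepsilon$. Thus $(x^1,\varepsilon)\in W(Z,J)$ for every $J$.

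The point $(z,v)=w(Z,J,t_0)$ minimizes $f\cdot w+\frac\theta2\|w-w^0\|_2^2$ on $W(Z,J)$. Comparison with $(x^1,\varepsilon)$ gives
$$c\cdot z+v/\theta\le c\cdot x+13U^2\theta .$$
Since $\|z-x\|\le3$ and $v\ge0$, it follows that
$$v\le4U\theta,\qquad a_i\cdot(z-x)\ge-U^3\theta\quad(i\in T\setminus J).\tag{9}$$
This includes the index $i=0$.

*Step 2: the levels of $y$.* For $1\le k\le K$ put $P_k=\{i:y_i\ge\eta^k\}$. These sets are nonempty, independent and nested. Dropping the smaller components of $y$, we find
$$\Big\|\sum_{i\in P_k}y_ia_i\Big\|_1\le\varepsilon+(m+1)U\eta^k\le U^2\eta^k.\tag{10}$$
Let $k\ge2$ and $i\in P_{k-1}$. Division of (10) by $y_i$ gives
$$\operatorname{dist}_1\big(a_i,\operatorname{span}(P_k\setminus\{i\})\big)\le U^2\eta=\delta_R.\tag{11}$$

Suppose also that $J\cap P_k=\emptyset$. Take the inner product of the sum in (10) with $z-x$, and use (9) for the terms other than the $i$th. We get
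$$y_i\,a_i\cdot(z-x)\le3U^2\eta^k+U^3\theta\le2U^3\eta^k.$$
For $i\ne0$ we have $a_i\cdot x=b_i$. Therefore
$$\sigma_i(w(Z,J,t_0))\le3U^3\eta\le\nu/2\qquad(i\in P_{k-1}\setminus\{0\},\ \ J\cap P_k=\emptyset).\tag{12}$$

*Step 3: two successive levels cannot be equal.* Suppose that $P_{k-1}=P_k=P$. If $P=\{0\}$, then (11) forces the integer vector $a_0$ to vanish, contrary to independence. So $P$ contains a random row.

Follow the points $w(Z,\emptyset,t_j)$ for $j=0,1,\dots$. By Lemma 4 there is a first $j$ at which some row $i\in P\setminus\{0\}$ has positive slack. At this point *every* row of $P\setminus\{0\}$ has slack at most $\nu/2$. For $j=0$ this is (12). For $j>0$ it follows from Lemma 4, since all these slacks were zero at $t_{j-1}$.

Row $i$ is inactive, so hiding it does not move the projection. Hence
$$P\setminus\{i\}\subseteq N(Z,\{i\},t_j).$$
The distance from $a_i$ to the span of $P\setminus\{i\}$ is positive by independence, and it is at most $\delta_R$ by (11). This contradicts (B).

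*Step 4: the levels cannot all be different.* By Step 3, the nonnegative integers $h_k=d-|P_k|$ decrease strictly. So $h_k\ge E$ for $k\le K-E$. Divide the range from $1$ to $K-E$ into $\ell$ intervals of length $2r+3$. Since $h_1<2^\ell$, some interval $[k,k']$ satisfies $h_k\le2h_{k'}$. Put $h=h_{k'}\ge E$.

Choose one index from each of the sets
$$P_{k+2\alpha}\setminus P_{k+2\alpha-1}\qquad(\alpha=1,\dots,r+1).$$
Discard one of them so that $0$ is not among the rest. The remaining indices, in order, form $J=(i_1,\dots,i_r)$. Put $P=P_{k'}\setminus J$, so that $|P|=d-h-r$.

By (11), a row chosen from $P_{k+2\alpha}$ is within $\delta_R$ of the span of the other rows of $P_{k+2\alpha+1}$. That set contains no later member of $J$. So the distance inequalities in (C) hold.

Finally, $J\cap P_{k+1}=\emptyset$, and so (12) gives $P_k\subseteq N=N(Z,J,t_0)$. Also $P_k\subseteq P$, and $|N|\le d+E$ by (A). Therefore
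$$|P\,\triangle\,N|\le|P\setminus P_k|+|N\setminus P_k|\le2h_k+E\le5h .$$
This contradicts (C). We have proved (8), and with it the theorem. ∎

## 6. Proof of Theorem 1

The choice of $\ell$ makes $b$, $c$ and the rows $(a_i,-b_i)$ short, and it gives $n+3\le U/8$. Put $\kappa=U^3/\varepsilon$. Call a number *moderate* if it is at most $\kappa^{O(1)}$, with an absolute constant in the exponent. By (6), it is enough to show that $\chi^*$ is moderate with probability at least $1-1/U$.

**The homogeneous programs.** Apply Theorem 2 with right-hand side zero, so that $x=0$ is clean. This gives $\chi(A')\le\kappa$. Apply it again with right-hand side zero, with the rows $(a_i,-b_i)$, whose last coordinate is frozen, and with the cost vector $(0,\dots,0,-1)$. This gives $\chi(A'')\le\kappa$.

From now on we consider outcomes for which (4) has optimal solutions. Let $x^*$ be the optimal solution of least Euclidean norm.

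**The norm of $x^*$ is moderate.** The pairs (5) for $A'$ and $A''$ give feasible vectors for both programs in (4), with norms at most $\kappa^2$. So the optimal value $\gamma$ satisfies $|\gamma|\le U\kappa^2$. The optimal set is $\{x:A'x\ge g\}$, where $g=(b,-\gamma)$.

Let $(u,y)$ be the pair (5) for $A'$, and let $B'$ be the support of $y$. We have
$$y\cdot(A'x^*-g)=-y\cdot g .$$
The terms on the left are nonnegative, and $y_i\ge1/\kappa$ on $B'$. Hence $\|A'_{B'}x^*\|$ is moderate. By the bound on singular values, some $x'$ of moderate norm satisfies $A'_{B'}x'=A'_{B'}x^*$. The vector $A'u$ vanishes on $B'$ and is at least $1/\kappa$ elsewhere. So $x'+tu$ is optimal for some moderate $t$, and therefore $\|x^*\|$ is moderate.

**There is an optimal $x^0$ whose slacks are all zero or at least $\delta\max(1,\|x^0\|)$.** Put $z=(x^*,1)/\|(x^*,1)\|$. If row $i$ has positive slack, then by convexity $x^*$ is also the least-norm optimal solution of the program without row $i$. That solution does not depend on $a_i$. So, by (1), the probability that $z$ is $(r,\delta)$-spread and some row satisfies $0<(a_i,-b_i)\cdot z\le\delta$ is at most $mU^{-10}$. We exclude this event. If $z$ is spread, we can now take $x^0=x^*$.

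If $z$ is not spread, Lemma 1 gives $p=(p',\tau)$ with $\tau\ge0$ and $Ap'\ge\tau b$. Equality holds in every row tight at $x^*$.

Suppose that $\tau=0$. Then $z'$ has the same last coordinate as $z$, and it represents a feasible point that is tight wherever $x^*$ is. By complementary slackness this point is optimal. The last coordinate of $z$ is at most $U^{-2}$, so its first $d$ coordinates have maximum norm 1. Since $\|z'-z/2\|\le U^{-2}$, the new point has smaller Euclidean norm than $x^*$. This is impossible.

So $\tau\ge1$, and $x^0=p'/\tau$ is optimal by complementary slackness. Its positive slacks are at least $1/\tau$, while $\max(1,\|x^0\|)=Q/\tau$ and $Q\le U^{3r}\le1/\delta$. This proves the assertion. In both cases $\|x^0\|$ is moderate.

**The optimal pair.** Let $j\ge0$ be least with $2^j\ge\|x^0\|$. Cramer's rule and Hadamard's inequality give $\|x^*\|\le U^{d+1}$, so in both cases $j<U^2$. The point $2^{-j}x^0$ is clean for the right-hand side $2^{-j}b$. We apply Theorem 2 to each of these $U^2$ fixed right-hand sides. It gives $\chi(G)\le\kappa$, where $G$ consists of $a_0=-c$ and the rows tight at $x^0$.

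Let $(u,y)$ now be the pair (5) for $G$. An optimal dual solution of (4) gives a nonnegative relation among the rows of $G$ that involves $a_0$. Hence $c\cdot u=0$ and $y_0\ge1/\kappa$. Put
$$\bar x=x^0+\frac{\delta}{2U\kappa}\,u,\qquad\bar y_i=y_i/y_0,$$
with $\bar y_i=0$ on the rows not tight at $x^0$. These vectors are optimal and have moderate norms. Every component of $\bar y+A\bar x-b$ is at least $\delta/(2U\kappa^2)$.

The support of $y$ is $B\cup\{0\}$, and $c=A_B^T\bar y_B$. So for every vector $\xi$,
$$\|A_B\xi\|_2\le\|G_{B\cup\{0\}}\xi\|_2\le(1+\|\bar y\|_2)\|A_B\xi\|_2 .$$
The nonzero singular values of $A_B$ therefore have moderate reciprocals. Thus $\chi(A,b,c)$ is moderate.

The excluded events have total probability at most $(2+m+U^2)U^{-10}\le1/U$. Summing the resulting tail bound over $\ell$ gives the bound on the expectation. ∎

## 7. An $O(n^3)$ termination algorithm

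Let (4) be any program with $s$-bit integer data that has optimal solutions. Suppose that $\kappa$ is a power of 2 with
$$\kappa\ge\chi(A,b,c),\qquad\kappa\ge2^{s+8}n .$$
We will solve (4) exactly from $q=16\lg\kappa$ digits. The last step is the projection used by Mehrotra and Ye [12].

**The iterations.** By (5), the system
$$Ax-\sigma=b,\quad A^Ty=c,\quad c^Tx-b^Ty=0,\quad y+\sigma-\zeta=e/\kappa,\qquad y,\sigma,\zeta\ge0\tag{13}$$
has a solution. Write $x$ as a difference of nonnegative vectors. Add one slack variable, and require all the unknowns to sum to $\beta=\kappa^3$. We obtain a solvable system $Mz=g$, $z\ge0$, in $n'\le3n$ unknowns.

Following [7, § 3], we apply Karmarkar's algorithm to
$$\lambda(g-Me)+Mz-\mu g=0,\quad\lambda+e^Tz+\mu=1,\quad\lambda,z,\mu\ge0,\quad\lambda=\min,$$
after deleting dependent equations. The center of the simplex is feasible, and the minimum is zero. By [7, § 5], with step parameter $1/2$ we have $\lambda\le2^{-q}$ after $\lceil2.2589(n'+2)q\rceil$ iterations.

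The equation for the sum gives $\mu(\beta+1)=1+\lambda(\beta-n'-1)\ge1$. Also $\|g-Me\|\le\beta$. Hence $z/\mu$ gives vectors $x,y,\sigma,\zeta$ that obey the sign conditions in (13) and satisfy each equation with error at most $2\kappa^6\lambda\le\kappa^{-9}$.

**The termination.** We perform three steps.

(i) Set $\hat B=\{i:y_i>\sigma_i\}$.

(ii) Project $x$ orthogonally on $\{\hat x:A_{\hat B}\hat x=b_{\hat B}\}$.

(iii) Project $y_{\hat B}$ orthogonally on $\{\hat y_{\hat B}:A_{\hat B}^T\hat y_{\hat B}=c\}$, and set the other components of $\hat y$ to zero.

These steps take $O(n^3)$ operations. *The result is an exact, strictly complementary optimal pair.*

To see this, let $(\bar x,\bar y)$ satisfy (5), and put $\bar\sigma=A\bar x-b$. If (13) held exactly, we would have $\bar y\cdot\sigma+y\cdot\bar\sigma=c^Tx-b^Ty=0$. Allowing for the errors, we get
$$\bar y\cdot\sigma+y\cdot\bar\sigma\le(\|\bar y\|_1+\|\bar x\|_1+1)\kappa^{-9}\le\kappa^{-7}.$$
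So $\sigma_i\le\kappa^{-6}$ on $B$, and $y_i\le\kappa^{-6}$ off $B$. The last equation in (13) then gives $y_i\ge1/(2\kappa)$ on $B$, and $\sigma_i\ge1/(2\kappa)$ off $B$. Hence $\hat B=B$.

The systems in (ii) and (iii) are consistent, since $\bar x$ and $\bar y_B$ solve them. Their residuals at $x$ and $y_B$ have components at most $2\kappa^{-6}$ and $\kappa^{-5}$, respectively. The bound on singular values gives
$$\|\hat x-x\|_2\le2\sqrt n\,\kappa^{-5},\qquad\|\hat y_B-y_B\|_2\le\sqrt n\,\kappa^{-4}.$$
No slack and no multiplier changes by more than $\kappa^{-3}$. So the slacks off $B$ and the multipliers on $B$ stay positive, as required.

## 8. The complexity of the composite algorithm

As in [7], we count exact arithmetic operations. Karmarkar's modified algorithm [11] computes $q$ digits in $O(n^{3.5}q)$ operations when $q\ge\lg n$.

We do not know $\chi$ in advance. We therefore start with $\lg\kappa=s+\lceil\lg n\rceil+10$ and run the prescribed iterations and the termination. We test the result exactly for feasibility and strict complementarity. If the attempt fails, we double $\lg\kappa$ and begin again.

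We apply this procedure first to $(A',0,0)$ and $(A'',0,0)$. If both programs in (4) prove feasible, we apply it to (4). The total cost is $O(n^{3.5}(s+\log n+\lg\chi^*))$. Theorem 1 now gives the following result.

**THEOREM 3.** *For all integer data, the composite algorithm returns an exact optimal pair for (4), or an exact certificate that one of the two programs is infeasible. Under the assumptions of Theorem 1, its expected number of arithmetic operations is*
$$O\big(n^{3.5}(s+\log n)^5\big).$$

**A lower bound.** For a square integer matrix with polynomially bounded entries, discrete noise makes the condition number polynomial with high probability [15]. The corresponding statement for $\chi$ is false.

Let $s\ge3$ and $d\ge2$. Minimize $x_d$ subject to
$$2x_1\ge2,\qquad2x_{j+1}-2^{s-1}x_j\ge0\quad(j=1,\dots,d-1).\tag{14}$$
Write each constraint $4^d$ times, so that $n=d4^d+d$, and add the random bits. With probability at least $1-d\exp(-2^d)$, each constraint has a copy in which all the added bits are zero. These copies force $x>0$, and then all the other copies are redundant. So the feasible set is that of (14), and
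$$\lg\chi\ge(s-2)(d-1)=\Omega(s\log n).$$
If $s=d$, the entries are smaller than $\sqrt n$, and yet $\chi\ge n^{\Omega(\log n)}$. Thus the exponent 5 in Theorem 1 cannot be replaced by any number less than 2. We do not know the best exponent.

**Comparison.** Let $s$ be fixed. Franklin's worst-case estimates are $q=O(n\log n)$ digits and $O(n^{4.5}\log n)$ operations. With a random last bit, the expected values become $O(\log^5n)$ and $O(n^{3.5}\log^5n)$. The noise is needed: without noise or repetition, (14) has $\lg\chi=\Omega(n)$. Our constants are large, and the comparison is asymptotic.

The saving does not depend on Karmarkar's method. Section 7 needs only an approximate solution of (13) and two least-squares projections, so the faster methods of [4] and [9] may supply the digits.

## Appendix

*Proof of Lemma 1.* Choose a maximal set $S$ of noisy coordinates such that $|\omega\cdot z_S|>2\delta_k$ for all nonzero $\omega\in\{-1,0,1\}^S$. Since $z$ is not spread, $|S|<k$. Adjoin the frozen coordinate, if there is one, and call the result $S'$. By maximality, each $z_j$ is within $2\delta_k$ of a combination of the components of $z_{S'}$ with coefficients $0,\pm1$.

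Dirichlet's theorem gives an integer $Q$, with $1\le Q\le U^{3k}$, such that $Qz_j$ is within $U^{-3}$ of an integer for all $j\in S'$. Every component of $Qz$ is then within
$$DU^{-3}+2Q\delta_k\le U^{-2}$$
of an integer. These integers form $p$. Since $\|Qz\|=Q$, we have $\|p\|=Q$.

If $g$ is short, then $|Q\,g\cdot z-g\cdot p|\le1/U$. So $g\cdot z\ge-\delta_k$ implies $g\cdot p>-1$. Because $g\cdot p$ is an integer, (i) follows. If $g\cdot p\ge1$, then $Q\,g\cdot z'\ge\frac12g\cdot p-1/U>0$, which is (ii). ∎

*Proof of Lemma 2.* If $u$ is $(k,\delta_k)$-spread, then (2) follows from (1). Otherwise apply Lemma 1 to $u$. By (i), the nonzero vector $p$ is orthogonal to the same $D-1$ short vectors, so it is parallel to $u$. By (i) again, $|a\cdot u|\le\delta_k$ implies $a\cdot p=0$, and hence $a\cdot u=0$. The event in (2) is then empty.

For (3), take $h$ independent vectors in $V^\perp$ that vanish on the frozen coordinate, if there is one. Use them as the rows of a matrix. Choose an $h\times h$ submatrix of greatest absolute determinant, with column set $S$, and multiply by its inverse. The new rows $u^j$, $j\in S$, form an identity matrix on $S$. By Cramer's rule, $\|u^j\|=1$. All coordinates in $S$ are noisy.

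The event in (3) implies $|a\cdot u^j|<\frac12$ for all $j\in S$. Given the components of $a$ outside $S$, each of these inequalities permits at most one value of the $j$th component of $a$. So the probability is at most $2^{-h}$. ∎

*Proof of Lemma 3.* Let $B$ be the set of rows that vanish on $C$. The sum of the vectors in (b) is a point $x\in C$ with $\|x\|\le U$ and $(Gx)_i\ge\varepsilon$ off $B$.

Let $g$ be a row in $B$. By (a), $Gu\ge-e$ implies $g\cdot u\le U/\varepsilon$. By duality, $-g$ is a nonnegative combination of the rows, with coefficients summing to at most $U/\varepsilon$. Adding the resulting relations over $B$, we get $y\ge0$ with $G^Ty=0$, $\|y\|\le U^3/\varepsilon$, and $y_i\ge1$ on $B$.

Finally, let $\|G_Bu\|\le1$. For large $t$ we have $G(u+tx)\ge-e$. Both $x$ and $C$ lie in the null space of $G_B$, so (a) puts $u$ within $1/\varepsilon$ of that null space in the maximum norm. Hence the nonzero singular values of $G_B$ are at least $\varepsilon/\sqrt D$. ∎
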